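# Learning Anchor Hidden Markov Models When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor hidden Markov model (HMM) gives each state some words that no other state can emit. The known estimator for these models is consistent if the text comes from one of them, which real text does not. We give a polynomial-time algorithm with a guarantee for *every* stationary source.

Suppose that the best $m$-state HMM whose states emit anchors with probability at least $p$ loses $\mathrm{OPT}$ nats per word against the source. From trigram frequencies alone, the algorithm finds an anchor HMM with at most $4m/p$ states that loses $\mathcal O\big(p^{-3}\log\frac{m}{p\epsilon}\cdot\mathrm{OPT}+\epsilon\big)$. No rank, separation or mixing condition is needed, and the factor does not depend on the vocabulary size. If Goldreich's local pseudorandom generator is secure with arbitrary polynomial stretch, every polynomial-time learner loses a factor $\Omega(p^{-1}\log m)$, so the logarithm is optimal. Under a rank condition, the algorithm also recovers the tags of a misspecified source.

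## 1 Introduction

Unsupervised part-of-speech (POS) tagging is usually done with models that are known to be false. An HMM with a dozen states ignores agreement, topic and most of syntax. The hope is that a good fit within this family still captures something real.

Stratos, Collins and Hsu (2016) made the fitting problem tractable by assuming that every tag has an unambiguous word, called an anchor. They proved that a matrix factorization algorithm recovers a full-rank anchor HMM from its own statistics. They also asked what such a theorem is worth when the model is wrong (their Section 5.1.1), and answered with experiments. Perturbation theory offers only a limited answer. It controls the error through singular values and the frequencies of individual anchors, so one rare word with atypical contexts can void the guarantee. Their algorithm did tend to select very rare words, and they added a frequency threshold to stop it.

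In this work we answer the question with a theorem. The only parameters of the comparison class are the number of states $m$ and the *anchor mass* $p$, a lower bound on the total probability with which each state emits its anchors. Individual anchors may be arbitrarily rare. We prove three results.

First, the best anchor HMM for an arbitrary stationary source can be approximated in polynomial time (Theorem 4.1). For fixed $p$ and $\epsilon$, the output has $\mathcal O(m)$ states and excess log loss $\mathcal O(\log m\cdot\mathrm{OPT}+\epsilon)$. In the sharper form of the theorem, the factor multiplies only the misfit visible in tagged windows of five words. All other misfit is charged with coefficient one.

Second, when the tags have linearly independent context distributions, the learned states give a tagger nearly as accurate as the best supervised tagger that sees the same three words (Theorem 5.1).

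Third, under a standard cryptographic assumption, the factor $\log m$ is necessary, even for learners that read long windows and output arbitrary HMMs (Theorem 5.2).

The main difficulty is that hidden states are not identifiable without a rank condition. The learned states may have no counterparts in the best model, so we cannot compare parameters. We instead show that any two anchored explanations of the same trigrams can be interleaved in a single Markov chain. One model then turns into the other in two moves: replace the states at even positions, and then those at odd positions. Each move has a small cost per word.

Sections 2 and 3 give notation and definitions. Section 4 derives the algorithm and proves the main theorem. Section 5 treats tagging and the lower bound, and Section 6 discusses earlier work.

## 2 Notation

The vocabulary is $[n]=\{1,\dots,n\}$. Logarithms are natural, $\mathrm{Ent}$ is entropy, and $\lesssim$ hides an absolute constant.

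For a non-negative array $a$, we write $|a|$ for its total mass. We set $\langle a\rangle=a/|a|$, taken to be uniform if $a=0$. The array $M_{[i]}a$ results from applying the matrix $M$ to the $i$-th coordinate of $a$. For a distribution $\mu$ and a probability kernel $K$, we write $\mu\cdot K$ for the joint law $\mu(a)K(\cdot|a)$.

The squared Hellinger distance between non-negative arrays is
$$d(a,b)=\sum_i\big(\sqrt{a_i}-\sqrt{b_i}\big)^2 .$$
We write $a\approx_\delta b$ if $d(a,b)\lesssim\delta$. We use three standard facts, the first usually without comment.

**(F1)** $\sqrt d$ is a metric, $d(ta,tb)=t\,d(a,b)$ for $t\ge0$, and $d(\sum_k a_k,\sum_k b_k)\le\sum_k d(a_k,b_k)$. Hence applying a non-negative matrix with column sums at most $\kappa$ multiplies $d$ by at most $\kappa$. In particular, marginalization does not increase $d$. For distributions, $d(a\otimes b,a'\otimes b')\le d(a,a')+d(b,b')$.

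**(F2)** For distributions $a,b$ and scalars $\alpha,\beta\ge0$, we have $\alpha\,d(a,b)\le 2d(\alpha a,\beta b)$. Indeed, with $\rho=\sum_i\sqrt{a_ib_i}$,
$$d(\alpha a,\beta b)=\alpha+\beta-2\rho\sqrt{\alpha\beta}\ge\alpha(1-\rho^2)\ge\alpha(1-\rho).$$

**(F3)** For distributions, $\frac14\|a-b\|_1^2\le d(a,b)\le\|a-b\|_1$, and
$$d(a,b)\le \mathrm{KL}(a\|b)\le\Big(2+\log\max_i \frac{a_i}{b_i}\Big)\,d(a,b).$$
For the last inequality, see Birgé and Massart (1998).

## 3 Anchor HMMs and Arbitrary Sources

An HMM $Q=(\pi,T,O)$ has an initial law $\pi$, transitions $T(h'|h)$ and emissions $O(x|h)$. We write $Q_k$ for the law of its first $k$ words, and $\bar Q_k$ for the law of its first $k$ word–state pairs. We call $Q$ *stationary* if $T\pi=\pi$ and $\pi>0$.

**Definition 3.1.** *The class $\mathcal H(m,p)$ consists of the HMMs with at most $m$ states in which each state $h$ has a set of words $A_h$ such that*

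- *$O(x|h')=0$ for all $x\in A_h$ and $h'\ne h$;*
- *$p_h:=O(A_h|h)\ge p$.*

Every anchor HMM of Stratos et al. (2016) lies in such a class for some $p>0$. The class-based model of Brown et al. (1992) is the case $p=1$. We assume throughout that $m\le n$.

**Definition 3.2.** *A **source** $P$ is any stationary process $(X_t)$ over $[n]$, and $P_k$ is the law of $k$ consecutive words. A **tagging** $R$ of $P$ is any stationary process $(X_t,H_t)$ with finitely many tags whose word process is $P$.*

The loss of $Q$ is its cross-entropy per word minus the entropy rate of the source:
$$D(P\|Q)=\limsup_{N\to\infty}\frac1N\mathrm{KL}(P_N\|Q_N),\qquad \mathrm{OPT}=\inf_{Q\in\mathcal H(m,p)}D(P\|Q).$$
Minimizing $D(P\|Q)$ is maximum-likelihood estimation with unlimited data. We define $D(R\|\bar Q)$ in the same way.

A slowly mixing model can have small loss although its trigram law is far from $P_3$. One step of expectation-maximization removes this problem.

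**Proposition 3.1.** *Suppose that $D(P\|Q')\le\eta$ for some $Q'\in\mathcal H(m,p)$. Then there are a tagging $R$ of $P$ and a stationary $Q\in\mathcal H(m,p)$ such that $\mathrm{KL}(R_k\|\bar Q_k)\le k\eta$ for all $k$.*

*Proof.* Let $Q'=(\pi',T',O)$. Let $R^N$ draw $N$ words from $P$ and then draw their states from the posterior of $Q'$. Thus $\mathrm{KL}(R^N\|\bar Q'_N)=\mathrm{KL}(P_N\|Q'_N)$. Shift $R^N$ by a uniformly random position, and pass to a subsequence along which all finite-dimensional laws converge. The limit $R$ is a tagging of $P$.

These laws use only positive entries of $T'$ and $O$. Along the subsequence, the cross-entropy of $R^N$ against $\bar Q'_N$ is therefore $N\phi'+o(N)$, where
$$\phi'=-\mathbf E_R\big[\log T'(H_2|H_1)+\log O(X_1|H_1)\big].$$
Subadditivity and concavity of entropy give $\limsup \mathrm{Ent}(R^N)/N\le\mathrm{Ent}(R_k)/k$ for every $k$. Hence $\phi'-e\le\eta$, where $e$ is the entropy rate of $R$.

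Let $\pi$ be the law of $H_1$ under $R$, and let $T$ be the law of $H_2$ given $H_1$. Discard states of probability zero. Then $Q=(\pi,T,O)$ is stationary and lies in $\mathcal H(m,p)$. Replacing $T'$ by $T$ changes $\phi'$ to some $\phi\le\phi'$.

Since $\mathrm{Ent}(R_k)\ge\mathrm{Ent}(R_1)+(k-1)e$, we have
$$\mathrm{KL}(R_k\|\bar Q_k)\le\mathrm{KL}(R_1\|\bar Q_1)+(k-1)(\phi-e).$$
Finally, $\mathrm{KL}(R_1\|\bar Q_1)=\phi-\mathrm{Ent}(H_2|H_1)-\mathrm{Ent}(X_1|H_1)\le\phi-e\le\eta$. □

## 4 Parameter Estimation for an Arbitrary Source

We first fit an intermediate object, called a sketch, to the trigram law. We then show that every accurate sketch yields an accurate sequence model. Throughout, $\kappa=3/p$.

### 4.1 Sketches

**Definition 4.1.** *A **sketch** $(\mu,\ell,r,O,E)$ on a finite set of states $\mathcal C$ consists of*

- *a distribution $\mu$ on $\mathcal C$;*
- *for each $c\in\mathcal C$, distributions $\ell_c$, $O(\cdot|c)$ and $r_c$ for the previous, current and next word;*
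- *a non-negative **decoder** $E\in\mathbb R^{\mathcal C\times n}$ with column sums at most $\kappa$.*

*Put $Z(w,c,y)=\mu(c)\ell_c(w)r_c(y)$. The **error** of the sketch for a distribution $V$ on $[n]^3$ is*
$$\max\big\{d(O_{[2]}Z,\,V),\ d(Z,\,E_{[2]}V)\big\}.\tag{1}$$

The first term says that the sketch generates the trigrams. The second says that reweighting the middle word recovers the sketch. If the error for $V$ is $\delta$ and $d(V,V')\le\eta$, then the error for $V'$ is $\lesssim\delta+\kappa\eta$.

A stationary $Q=(\pi,T,O)\in\mathcal H(m,p)$ has a *canonical sketch*, which we mark with the superscript $0$. Here $\mu^0=\pi$ and $O^0=O$, and $\ell^0_h,r^0_h$ are the laws of the two neighboring words given state $h$. The decoder is
$$E^0(h|x)=\mathbb 1[x\in A_h]/p_h .$$
Three consecutive words are independent given the middle state, and $E^0O^0=I$. So this sketch has error zero for $Q_3$. Also,
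$$E^0r^0_h=T(\cdot|h).\tag{2}$$

### 4.2 A Convex Program

Let $V$ be any distribution on $[n]^3$, with middle marginal $v$. For each word with $v(x)>0$, let $z_x=V(\cdot,x,\cdot)/v(x)$ be the joint law of its two neighbors. Let $\ell_x$ and $r_x$ be the marginals of $z_x$. Below, $x,s,c$ range over such words.

The program explains each word $x$ as a mixture of candidate anchors $s$. It also assigns these anchors to a few centers $c$. Its non-negative variables $W,\lambda,\chi,\theta$ satisfy
$$\sum_sW(s|x)\le1,\qquad \lambda(s)=\sum_xv(x)W(s|x)\le\frac{v(s)}p,\tag{3}$$
$$\sum_c\chi(s,c)=\lambda(s),\qquad\chi(s,c)\le\theta_c\frac{v(s)}p,\qquad\sum_c\theta_c\le m.\tag{4}$$
It minimizes
$$\sum_xv(x)\,d\Big(z_x,\sum_sW(s|x)z_s\Big)+\sum_{s,c}\chi(s,c)\,d(z_s,\ell_c\otimes r_c).\tag{5}$$

This is a convex function on a polytope, so it can be minimized to additive accuracy $\gamma$ in time polynomial in $n$ and $1/\gamma$. The capacity constraint in (3) takes the place of a frequency threshold. A rare word may be an anchor, but it can explain only a proportionately small part of the text.

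**Proposition 4.1.** *If $d(V,Q_3)\le\eta$ for a stationary $Q\in\mathcal H(m,p)$, then the optimum of (5) is at most $20\eta/p$.*

*Proof.* The matrix $G=O^0E^0$ has column sums at most $1/p$, and $G_{[2]}Q_3=Q_3$. Hence $d(V,G_{[2]}V)\le4\eta/p$.

Put $J(x,s)=G(x|s)v(s)$. The $x$-th slice of $G_{[2]}V$ is $\sum_sJ(x,s)z_s$. Set
$$W(s|x)=J(x,s)\Big/\max\Big\{v(x),\ \sum_{s'}J(x,s')\Big\}.$$
Then (3) holds, and $\lambda$ is supported on $\bigcup_hA_h$.

If the maximum equals $v(x)$, the $x$-th term of the first sum in (5) equals the distance between the $x$-th slices of $V$ and $G_{[2]}V$. Otherwise it is at most twice that distance, by (F2). The first sum is thus at most $8\eta/p$.

For $s\in A_h$, the $s$-th slice of $Q_3$ is a multiple of $\ell^0_h\otimes r^0_h$. By (F2), the numbers $e_s=d(z_s,\ell^0_h\otimes r^0_h)$ satisfy $\sum_h\sum_{s\in A_h}v(s)e_s\le2\eta$.

For each $h$ with $v(A_h)>0$, choose $c\in A_h$ minimizing $e_c$. Set $\theta_c=1$, and set $\chi(s,c)=\lambda(s)$ for $s\in A_h$. With all other entries zero, (4) holds. By (F1), $d(\ell^0_h\otimes r^0_h,\ell_c\otimes r_c)\le2e_c\le2e_s$, and therefore $d(z_s,\ell_c\otimes r_c)\le6e_s$. The second sum is at most $12\eta/p$. □

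### 4.3 Construction of a Sketch

A fractional solution may spread its load thinly over many anchors, and then (4) says little about how they cluster. The algorithm in Figure 1 removes lightly used anchors by explaining them in turn through other words. It then applies the filtering technique of Lin and Vitter (1992).

---

**Find-Sketch**

**Input:** trigram law $V$, parameters $m,p$, accuracy $\gamma$

1. Solve (3)–(5) to accuracy $\gamma$. Let $S=\{s:\lambda(s)\ge v(s)/2\}$.
2. Consider a walk on words that stays fixed once it is in $S$. Outside $S$ it moves according to $W$, and is killed with the remaining probability. By solving a linear system, compute the probability $W_\infty(s|x)$ that the walk from $x$ is absorbed at $s$. Put $\nu(s)=\sum_xv(x)W_\infty(s|x)$.
3. For $s\in S$, put
$$g_s=\frac1{\lambda(s)}\sum_c\chi(s,c)\,d(z_s,\ell_c\otimes r_c),\qquad N_s=\{c:d(z_s,\ell_c\otimes r_c)\le2g_s\}.$$
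4. Scan $S$ in increasing order of $g_s$. If $N_s$ meets $N_{s'}$ for a previously kept $s'$, set $c(s)=c(s')$. Otherwise keep $s$ and choose any $c(s)\in N_s$.
5. Let $\mathcal C$ be the set of chosen centers, and let $S_c=\{s\in S:c(s)=c\}$. Set
$$\mu(c)=\frac{\nu(S_c)}{\nu(S)},\qquad O(x|c)=\frac{v(x)W_\infty(S_c|x)}{\nu(S_c)},\qquad E(c|s)=\frac{\nu(s)}{v(s)}\mathbb 1[s\in S_c].$$

**Output:** sketch $(\mu,\ell,r,O,E)$ and anchor sets $(S_c)$

---

*Figure 1: Fitting a sketch. Entries for words of frequency zero are zero. If $S$ is empty, the output has one state, uniform distributions, an all-ones decoder and anchor set $[n]$.*

**Proposition 4.2.** *If the solution in Step 1 has value $\delta$, then the output has at most $4m/p$ states and error $\lesssim\delta$ for $V$. Only state $c$ emits words of $S_c$, and $O(S_c|c)\ge p/3$.*

*Proof.* If $S$ is empty, then $|\lambda|<1/2$. Comparing total masses in the first sum of (5) gives $\delta\ge(1-2^{-1/2})^2$, and the claim is trivial. So assume that $S$ is not empty.

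*Absorption.* Let $W_k$ be the $k$-step kernel of the walk, and let $\nu_k(s)=\sum_xv(x)W_k(s|x)$. Outside $S$ we have $\lambda<v/2$. Induction therefore gives
$$\nu_k(s)\le2^{-k}v(s)\qquad(s\notin S).$$
The mass entering $s\in S$ at step $k+1$ is thus at most $2^{-k}\lambda(s)$. It follows that
$$\nu(s)\le v(s)+2\lambda(s)\le\min\{4\lambda(s),\ \kappa v(s)\}\qquad(s\in S).\tag{6}$$
So $E$ is a valid decoder. A walk starting in $S$ never moves. Hence only $c$ emits words of $S_c$, and $O(S_c|c)=v(S_c)/\nu(S_c)\ge p/3$.

Let $V^k$ be the array with slices $v(x)\sum_sW_k(s|x)z_s$, so that $V^0=V$. By (F1),
$$d(V^k,V^{k+1})\le\sum_{s\notin S}\nu_k(s)\,d\Big(z_s,\sum_{s'}W(s'|s)z_{s'}\Big)\le2^{-k}\delta .$$
Summing the square roots gives $d(V,V^\infty)\le12\delta$.

*Clustering.* For $s\in S$, Markov's inequality gives $\sum_{c\in N_s}\chi(s,c)\ge\lambda(s)/2\ge v(s)/4$. By (4), $\sum_{c\in N_s}\theta_c\ge p/4$. The kept sets $N_s$ are disjoint, so there are at most $4m/p$ of them.

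If $s$ inherits its center from $s'$, then $g_{s'}\le g_s$. Apply the triangle inequality along $s$, a common element of $N_s$ and $N_{s'}$, $s'$, and $c(s')$. This gives $d(z_s,\ell_{c(s)}\otimes r_{c(s)})\le18g_s$, a bound that also holds for kept words. With (6), we obtain
$$\sum_{s\in S}\nu(s)\,d(z_s,\ell_{c(s)}\otimes r_{c(s)})\le72\delta.\tag{7}$$

*Error.* Let $\widetilde Z=\nu(S)Z$. The $c$-th slice of $E_{[2]}V$ is $\sum_{s\in S_c}\nu(s)z_s$. Replacing each $z_s$ by $\ell_{c(s)}\otimes r_{c(s)}$ turns $E_{[2]}V$ into $\widetilde Z$, and turns $V^\infty$ into $O_{[2]}\widetilde Z$. By (7), $\widetilde Z\approx_\delta E_{[2]}V$ and $O_{[2]}\widetilde Z\approx_\delta V$. Comparing total masses in the second relation gives $d(Z,\widetilde Z)=(\sqrt{\nu(S)}-1)^2\lesssim\delta$. □

### 4.4 Interleaving Two Sketches

Consider any two sketches, indexed by $0$ and $1$. For $i,j\in\{0,1\}$, define a transition from the states of sketch $i$ to those of sketch $j$ by
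$$T^{ij}(\cdot|a)=\langle E^jr^i_a\rangle .$$
For $a,b\in\mathcal C^i$, define
$$K^{ij}(x,b|a)=\sum_{c\in\mathcal C^j}T^{ij}(c|a)\,O^j(x|c)\,T^{ji}(b|c).\tag{8}$$
This kernel starts in sketch $i$, emits one word from a state of sketch $j$, and returns. The next proposition says that the choice of $j$ hardly matters.

**Proposition 4.3.** *Let $P$ be a source, and suppose that both sketches have error $\lesssim\delta$ for $P_3$. Then for all $i,j$,*
$$T^{ij}\mu^i\approx_{\kappa\delta}\mu^j\qquad\text{and}\qquad\mu^i\cdot K^{i0}\approx_{\kappa^2\delta}\mu^i\cdot K^{i1}.$$

*Proof.* By stationarity, both marginals of $P_3$ on adjacent words equal $P_2$. Marginalizing the second term of (1) gives
$$\mu^i(a)r^i_a(y)\approx_\delta(E^i_{[1]}P_2)(a,y),\qquad\mu^j(c)\ell^j_c(w)\approx_\delta(E^j_{[2]}P_2)(w,c).$$
Apply $E^j$ to $y$ in the first relation, and $E^i$ to $w$ in the second. The right sides become equal. Hence, as arrays in $(a,c)$,
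$$\mu^i(a)\,(E^jr^i_a)(c)\approx_{\kappa\delta}\mu^j(c)\,(E^i\ell^j_c)(a).\tag{9}$$

Next we control the normalization. Summing the right side of (9) over $c$ gives
$$E^i\sum_c\mu^j(c)\ell^j_c\approx_{\kappa\delta}E^iP_1\approx_\delta\mu^i .$$
These two steps use the first term of (1) for sketch $j$ and the second term for sketch $i$. Summing the left side of (9) over $c$ gives $\mu^i(a)|E^jr^i_a|$. This proves the first bound below, and summing over $a$ proves the second in the same way:
$$\sum_a\mu^i(a)\Big(\sqrt{|E^jr^i_a|}-1\Big)^2\lesssim\kappa\delta,\qquad\sum_c\mu^j(c)\Big(\sqrt{|E^i\ell^j_c|}-1\Big)^2\lesssim\kappa\delta.\tag{10}$$
These sums are exactly the distances by which the two sides of (9) move when their conditional factors are normalized. With $U(\cdot|c)=\langle E^i\ell^j_c\rangle$, we therefore have
$$\mu^i(a)T^{ij}(c|a)\approx_{\kappa\delta}\mu^j(c)U(a|c).\tag{11}$$
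Summing over $a$ proves the first claim.

For the second claim, apply $E^i$ to both outer coordinates of $P_3\approx_\delta O^j_{[2]}Z^j$. This gives
$$(E^i_{[1]}E^i_{[3]}P_3)(a,x,b)\approx_{\kappa^2\delta}\sum_c\mu^j(c)\,\alpha_c\beta_c\,U(a|c)\,O^j(x|c)\,T^{ji}(b|c),$$
where $\alpha_c=|E^i\ell^j_c|\le\kappa$ and $\beta_c=|E^ir^j_c|$. We have
$$\big(\sqrt{\alpha_c\beta_c}-1\big)^2\le2\kappa\big(\sqrt{\beta_c}-1\big)^2+2\big(\sqrt{\alpha_c}-1\big)^2 .$$
By (10), which holds for all pairs of indices, deleting the factors $\alpha_c\beta_c$ moves the right side by $\lesssim\kappa^2\delta$. Then (11) gives
$$E^i_{[1]}E^i_{[3]}P_3\approx_{\kappa^2\delta}\mu^i\cdot K^{ij}.$$
The left side does not depend on $j$. □

### 4.5 The Learning Algorithm

Figure 2 turns a sketch into an HMM. Its smoothing step makes every word sequence possible and preserves the anchors.

---

**Learn-Agnostic-Anchor-HMM**

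**Input:** trigram law $V$, parameters $m,p$, and $\epsilon\in(0,1/2]$

1. Set $\gamma=(p\epsilon)^4/m$ and run **Find-Sketch**.
2. Extend the sets $S_c$ to a partition $(B_c)$ of $[n]$. Put $\bar v(x)=(v(x)+1/n)/2$.
3. Let $\hat\pi$ be uniform on $\mathcal C$, and set
$$\widehat T(\cdot|c)=(1-\gamma)\langle Er_c\rangle+\gamma\hat\pi,\qquad\widehat O(\cdot|c)=(1-\gamma)O(\cdot|c)+\gamma\,\bar v(\cdot\,|B_c).$$

**Output:** $\widehat Q=(\hat\pi,\widehat T,\widehat O)$

---

*Figure 2: The complete algorithm.*

We require the input to satisfy
$$d(V,P_3)\le\gamma,\qquad d(v,P_1)\le1/n.\tag{12}$$
An empirical distribution of $M$ independent samples on $k$ points has expected distance at most $k/M$ from its mean. So $20n^3/\gamma$ independent trigrams give (12) with probability at least $0.9$.

Put $m'=4m/p$ and $\Lambda=\log(m'/\gamma)$. The following bound converts Hellinger error to log loss without a factor $\log n$.

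**Proposition 4.4.** *Let $\rho$ be a distribution on $\mathcal C\times[n]\times\mathcal C$ with middle marginal $P_1$, where $|\mathcal C|\le m'$. Let $K,K'$ be probability kernels such that*
$$K'(x,b|a)\ge\frac{\gamma^3P_1(x)}{4m'^2}.\tag{13}$$
*If $\rho\approx_\Delta\mu\cdot K'$ for some $\mu$ and some $\Delta\ge\gamma$, then $\mathbf E_\rho\log(K/K')\lesssim\Lambda\Delta$.*

*Proof.* By Gibbs' inequality, the expectation is at most $\sum_a\rho(a)\,\mathrm{KL}(\rho(\cdot|a)\|K'(\cdot|a))$. Put $d_a=d(\rho(\cdot|a),K'(\cdot|a))\le2$. By (F2), $\sum_a\rho(a)d_a\lesssim\Delta$.

Since $\rho(x,b|a)\le P_1(x)/\rho(a)$, (F3) and (13) bound the $a$-th divergence by a constant times $(\Lambda+\log(1/\rho(a)))\,d_a$. If $\rho(a)\ge\gamma/m'$, the extra logarithm is at most $\Lambda$. Over the remaining states, $\sum_a\rho(a)\log(1/\rho(a))\le\gamma\Lambda$. □

We can now prove the main result.

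**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $P$ be any source, and let $V$ satisfy (12). In time polynomial in $n$, $1/p$ and $1/\epsilon$, the algorithm in Figure 2 returns $\widehat Q\in\mathcal H(4m/p,\,p/4)$ with*
$$D(P\|\widehat Q)\le\frac C{p^3}\log\Big(\frac m{p\epsilon}\Big)\,\mathrm{OPT}+C\epsilon.\tag{14}$$
*More precisely, for every tagging $R$ of $P$ and every stationary $Q\in\mathcal H(m,p)$ on the same tags,*
$$D(P\|\widehat Q)\le D(R\|\bar Q)+\frac C{p^3}\log\Big(\frac m{p\epsilon}\Big)\,d(R_5,\bar Q_5)+C\epsilon.\tag{15}$$

*Proof.* The running time is clear. The number of states and the anchor mass $(1-\gamma)p/3\ge p/4$ follow from Proposition 4.2. By Proposition 3.1 and (F3), (15) implies (14) after enlarging $C$. It remains to prove (15), and we may assume that $D(R\|\bar Q)$ is finite.

*Setup.* Put $\eta=d(R_5,\bar Q_5)$, $\delta=(\eta+\gamma)/p$ and $\Delta=\kappa^2\delta$.

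Let sketch $0$ be the canonical sketch of $Q$. Since $d(P_3,Q_3)\le\eta$, its error for $P_3$ is $\lesssim\delta$. Let sketch $1$ be the learned sketch, with emissions $O^1=\widehat O$. Since $V\approx_{\eta+\gamma}Q_3$, Propositions 4.1 and 4.2 show that its error for $P_3$ is also $\lesssim\delta$. Here we use that smoothing moves a distribution by at most $2\gamma$.

Apply Proposition 4.3. Then mix each of $T^{01},T^{10},T^{11}$ with the uniform distribution, with weight $\gamma$, and redefine the kernels (8) accordingly. The conclusions of the proposition persist because $\gamma\le\delta$. Now $T^{11}=\widehat T$, and $T^{00}=T$ by (2).

By (12), $P_1(x)\le2v(x)+2/n=4\bar v(x)$. The state $c$ with $x\in B_c$ thus emits $x$ with probability at least $\gamma P_1(x)/4$. So both $K^{01}$ and $K^{11}$ satisfy (13).

*Replacing the even positions.* Fix an odd $N\ge5$. On the variables $(X_1,\dots,X_N,H_1,H_3,\dots,H_N)$, define for $j\in\{0,1\}$ the distribution
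$$M_j=\mu^0(H_1)\prod_{t\text{ odd}}O^0(X_t|H_t)\prod_{t\text{ even}}K^{0j}(X_t,H_{t+1}|H_{t-1}).$$
We also write $R$ for the marginal of $R$ on these variables. Since $M_0$ is a marginal of $\bar Q_N$, we have $\mathrm{KL}(R\|M_0)\le\mathrm{KL}(R_N\|\bar Q_N)$.

The law $\rho$ of $(H_{t-1},X_t,H_{t+1})$ under $R$ satisfies $\rho\approx_\eta\mu^0\cdot K^{00}\approx_\Delta\mu^0\cdot K^{01}$. Proposition 4.4 gives
$$\mathrm{KL}(R\|M_1)-\mathrm{KL}(R\|M_0)=\frac{N-1}2\,\mathbf E_\rho\log\frac{K^{00}}{K^{01}}\lesssim N\Lambda\Delta.\tag{16}$$

*Changing the hidden variables.* Under both $R$ and $M_1$, draw a new state $C_t$ at each even position, conditionally independently, with
$$\Pr(C_t=c)\ \propto\ T^{01}(c|H_{t-1})\,O^1(X_t|c)\,T^{10}(H_{t+1}|c).$$
Under $M_1$, the sequence $H_1,C_2,H_3,C_4,\dots$ is then a Markov chain. Its transitions alternate between $T^{01}$ and $T^{10}$, and its emissions alternate between $O^0$ and $O^1$.

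Now forget $X_1$, $X_N$ and all the $H_t$. Let $R'$ be the resulting image of $R$. The image of $M_1$ is $M'_0$, where
$$M'_j=(T^{01}\mu^0)(C_2)\prod_{t\text{ even}}O^1(X_t|C_t)\prod_{\substack{t\text{ odd}\\3\le t\le N-2}}K^{1j}(X_t,C_{t+1}|C_{t-1}).$$
We applied the same channel to both distributions, so
$$\mathrm{KL}(R'\|M'_0)\le\mathrm{KL}(R\|M_1).\tag{17}$$

*Replacing the odd positions.* By stationarity, the law $\rho'$ of $(C_{t-1},X_t,C_{t+1})$ under $R'$ depends on neither the odd position $t$ nor $N$. We may therefore estimate it using $N=5$.

In that case $R\approx_\eta M_0$. Also $M_0\approx_\Delta M_1$. To see this, replace the second kernel first, while $H_3$ still has law $\mu^0$, and then replace the first kernel. Each replacement moves the distribution by $d(\mu^0\cdot K^{00},\mu^0\cdot K^{01})$. Passing through the channel and using Proposition 4.3 twice gives
$$\rho'\approx_\Delta(T^{01}\mu^0)\cdot K^{10}\approx_\Delta\mu^1\cdot K^{10}\approx_\Delta\mu^1\cdot K^{11}.$$
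For general $N$, Proposition 4.4 now gives
$$\mathrm{KL}(R'\|M'_1)-\mathrm{KL}(R'\|M'_0)=\frac{N-3}2\,\mathbf E_{\rho'}\log\frac{K^{10}}{K^{11}}\lesssim N\Lambda\Delta.\tag{18}$$

*Conclusion.* The word marginal of $R'$ is $P_{N-2}$. The word marginal of $M'_1$ is that of $\widehat Q$ started from $T^{01}\mu^0$. Changing the initial law to $\hat\pi$ costs at most $\log m'$. Combining (16)–(18), we get
$$\mathrm{KL}(P_{N-2}\|\widehat Q_{N-2})\le\mathrm{KL}(R_N\|\bar Q_N)+\mathcal O(N\Lambda\Delta)+\log m'.$$
The left side is non-decreasing in the length, so odd lengths suffice to compute its rate. Divide by $N$ and let $N\to\infty$. Finally, $\Delta=9(\eta+\gamma)/p^3$, $\Lambda\lesssim\log\frac m{p\epsilon}$ and $\Lambda\gamma/p^3\lesssim\epsilon$. This proves (15). □

## 5 Tagging Accuracy and Computational Limits

### 5.1 Tagging Accuracy

Recovering tags requires some identifiability condition. If the tags are independent and identically distributed, for example, the words reveal nothing about how they are grouped.

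For a stationary $Q$, let $L_-$ and $L_+$ be the matrices with columns $\ell^0_h$ and $r^0_h$. We call $Q$ *$\sigma$-conditioned* if $\|L_\pm u\|_1\ge\sigma\|u\|_1$ for all $u$. Necessarily $\sigma\le1$. An anchor HMM has this property for some $\sigma>0$ exactly when $T$ has full rank, which is the assumption of Stratos et al. (2016).

As in many-to-one evaluation, we allow a map $f$ from learned states to tags. A sketch then defines the scores
$$F(w,x,y,h)=\sum_{c:f(c)=h}\mu(c)\,\ell_c(w)\,O(x|c)\,r_c(y).$$
We tag the middle word of $(w,x,y)$ with an $h$ of largest score.

**Theorem 5.1.** *Let $R$ be a tagging of $P$. Suppose that $d(R_3,\bar Q_3)\le\eta$ for some stationary, $\sigma$-conditioned $Q\in\mathcal H(m,p)$. Run **Find-Sketch** with accuracy $\eta$ on any $V$ with $d(V,P_3)\le\eta$. Then, for some $f$, the error rate of the resulting tagger under $R$ exceeds that of the best three-word tagger by $\lesssim\sigma^{-3}\sqrt{\eta/p}$.*

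*Proof.* Put $\zeta=\sqrt{\eta/p}$. By Propositions 4.1 and 4.2, the sketch has error $\lesssim\zeta^2$ for $Q_3$.

The $c$-th slice of $E_{[2]}Q_3$ is a multiple of $Y_c=L_-\mathrm{diag}(\omega_c)L_+^\top$ for some distribution $\omega_c$ on tags. Let $f(c)$ maximize $\omega_c$. Put $e_c=\|\ell_c\otimes r_c-Y_c\|_1$, where the norm is entrywise. By (F2), (F3) and the Cauchy–Schwarz inequality, $\sum_c\mu(c)e_c\lesssim\zeta$.

The marginals of $Y_c$ are within $e_c$ of $\ell_c$ and $r_c$. So $Y_c$ is within $3e_c$ of the product of its own marginals. Applying the conditioning bound to columns and then to rows gives
$$3e_c\ge\sigma^2\big\|\mathrm{diag}(\omega_c)-\omega_c\omega_c^\top\big\|_1=2\sigma^2\big(1-\|\omega_c\|_2^2\big)\ge2\sigma^2\big(1-\omega_c(f(c))\big).$$
Therefore $\|\ell_c\otimes r_c-\ell^0_{f(c)}\otimes r^0_{f(c)}\|_1\le4e_c/\sigma^2$.

Put $J(x,h)=\sum_{c:f(c)=h}\mu(c)O(x|c)$ and $F'(w,x,y,h)=J(x,h)\ell^0_h(w)r^0_h(y)$. We have shown that $\|F-F'\|_1\lesssim\zeta/\sigma^2$. The word marginal of $F$ is within $\mathcal O(\zeta)$ of $Q_3$ in $\ell_1$. With $J^0(x,h)=\mu^0(h)O^0(x|h)$, summing out $w$ and $h$ therefore gives
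$$\sigma\|J-J^0\|_1\le\sum_x\big\|L_+\big(J(x,\cdot)-J^0(x,\cdot)\big)\big\|_1\lesssim\zeta/\sigma^2 .$$
So $F$ is within $\mathcal O(\zeta/\sigma^3)$ in $\ell_1$ of the law of $(X_1,X_2,X_3,H_2)$ under $Q$, and hence of that law under $R$. The excess error of a classifier that maximizes an estimated joint law is at most the $\ell_1$ error of the estimate. □

The algorithm does not need to know $\sigma$. The bound has no further dependence on $m$ or $n$.

### 5.2 The Logarithm Is Necessary

We use the following assumption on the generator of Goldreich (2000), in the form stated by Daniely and Vardi (2021).

**Assumption 5.1.** *For every $s>1$ there are a constant $k$ and a predicate $\Phi:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $q^s$ independent uniform ordered $k$-tuples of distinct elements of $[q]$. Consider the labels $\Phi(z_{i_1},\dots,z_{i_k})$ for one uniform seed $z\in\{0,1\}^q$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes these labels from independent fair bits with advantage greater than $1/3$.*

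**Theorem 5.2.** *Under Assumption 5.1, for every $a\ge1$ there is a $c>0$ with the following property. Fix $p\le1/2$. Consider a randomized learner that runs in time $n^a$, draws independent windows of any lengths from the source, and outputs an arbitrary HMM $\widehat Q$. For infinitely many $n$, there are an $m\le n$ and a source such that $\mathrm{OPT}\le2p$, but*
$$\Pr\big[D(P\|\widehat Q)>c\log n\big]>1/3.$$

Thus no polynomial-time learner achieves a factor $o(p^{-1}\log m)$, even with constant additive error.

*Proof.* Take $k$ and $\Phi$ for $s=a+1$. Put $b=\lfloor(\log_2q)/k\rfloor$, and fix disjoint sets $I_1,\dots,I_k\subseteq[q]$ of size $\lfloor q/k\rfloor$.

*The source.* Fix seeds $z^1,\dots,z^b\in\{0,1\}^q$. A block consists of $k$ independent uniform words $i_j\in I_j$, followed by one label word in $\{0,1\}^b$. Bit $e$ of the label is $\Phi(z^e_{i_1},\dots,z^e_{i_k})$. The source concatenates independent blocks, with a uniform phase.

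This source is an HMM. At position $j\le k$ of a block, the state stores $j$ and the seed bits of $i_1,\dots,i_j$. It emits a uniform index in $I_j$ having the seed bits stored for $i_j$. At the last position, the state stores the label. This needs at most $k2^{bk}+2^b\le(k+1)q=:m$ states.

Add $m$ new words, so that $n=q+2^b+m=\Theta(q)$. Let each state emit its own new word with probability $p$, and otherwise behave as before. The resulting model is in $\mathcal H(m,p)$, and its loss is $-\log(1-p)\le2p$.

*From rates to finite windows.* Suppose that $\widehat Q$ has $M\le n^a$ states, and let $Q^u$ be $\widehat Q$ with a uniform initial state. From any starting law, the probability of an $N$-word string is at most $M$ times its probability under $Q^u$. Cut a long string into pieces of length $N$ and apply this bound to each piece. Since the entropy rate of $P$ is at most $\mathrm{Ent}(P_N)/N$, we get
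$$\mathrm{KL}(P_N\|Q^u_N)\le N\,D(P\|\widehat Q)+\log M.\tag{19}$$

*The distinguisher.* Let $B=\lceil160ka\rceil$, $N=(B+1)(k+1)$ and $c=a/N$. Suppose that for all large $q$ and all seeds, the learner achieves $D(P\|\widehat Q)\le c\log n$ with probability at least $2/3$.

Given a challenge, choose $e\in[b]$ uniformly and draw the other $b-1$ seeds uniformly. Keep the tuples that lie in $I_1\times\dots\times I_k$. With probability $1-o(1)$, there are $\Omega(q^{a+1})$ of them. Turn each into a block, placing its challenge bit in coordinate $e$ of the label. These blocks suffice to simulate the learner and to supply one fresh test window of length $N$.

In each of the first $B$ complete test blocks, predict bit $e$ of the label. Use its likelier value under $Q^u$, given the earlier words of the window and the earlier bits of the label, and guess arbitrarily if this is undefined. The forward algorithm computes these predictions in polynomial time. Accept if there are at most $B/4$ mistakes.

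If the challenge bits are independent and fair, the number of mistakes is binomial with mean $B/2$. The acceptance probability is at most $\exp(-B/8)<0.1$.

Suppose instead that the challenge comes from a seed. Then the seeds, the output and the test window are jointly independent of $e$. Expand the left side of (19) by the chain rule, splitting label words into bits. All terms are non-negative. Each label bit of a complete block is determined by the preceding words, so its term is at least $\log2$ times the probability of mispredicting it.

Given that the learner succeeds, the expected number of mistakes for large $q$ is therefore at most
$$\frac{(Nc+a)\log n}{b\log2}\le4ka\le\frac B{40}.$$
By Markov's inequality, the acceptance probability is at least $\frac23\cdot0.9-o(1)$. The advantage exceeds $1/3$, contradicting Assumption 5.1. □

## 6 Related Work

### 6.1 Latent-Variable Models

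Spectral methods learn HMMs under rank conditions (Mossel and Roch, 2005; Hsu et al., 2012; Anandkumar et al., 2012). We take from this work the view of a trigram as three conditionally independent observations of one state. Its perturbation bounds depend on inverse singular values. Ruffini et al. (2017) discuss the lack of guarantees for moment methods under misspecification. Kakade et al. (2023) go beyond full-rank models by using conditional queries, which a corpus does not supply.

Anchor-based factorization was developed by Arora et al. (2012, 2013). Writing each word as a mixture of other words in a single convex program follows Bittorf et al. (2012). The noise guarantees in this line of work assume well-separated vertices and small error in every row. Propositions 4.1 and 4.2 need only small average error.

For misspecified HMMs, Douc and Moulines (2012) and Lehéricy (2021) analyze the exact maximum-likelihood estimator. Computing such estimators is hard for general probabilistic automata (Abe and Warmuth, 1992). Finesso et al. (2010) study the approximation of a stationary process by an HMM in divergence rate, using iterative matrix factorization. Rohatgi et al. (2025) study approximation factors for misspecified autoregressive models. We know of no earlier polynomial-time guarantee of the form (14) for anchor HMMs.

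Sharan et al. (2018) predict any HMM to error $\epsilon$ from windows of length $\mathcal O(\log m/\epsilon)$, at cost $n^{\mathcal O(\log m/\epsilon)}$. They and Han et al. (2024) obtain computational lower bounds by embedding hard constraint satisfaction problems in HMMs. Theorem 5.2 adapts that idea. Its additional observation is that attaching anchors to such an HMM costs only $\mathcal O(p)$ nats per word.

### 6.2 Unsupervised POS Tagging

The closest work is Stratos et al. (2016), who introduced the model and proved consistency under a rank condition. Their best-performing construction takes square roots of counts, following Stratos et al. (2015), and is justified under the model of Brown et al. (1992). Square roots enter our algorithm through the Hellinger distance, which is what makes (14) linear in $\mathrm{OPT}$. Chaudhuri and McGregor (2008) earlier used Hellinger distance as a surrogate for KL divergence, obtaining a logarithmic approximation for hard clustering. In their setting each item belongs to one cluster, whereas ambiguous words give our models unbounded memory.

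## 7 Conclusion

Anchors make HMM estimation tractable even when the data come from no HMM. For fixed anchor mass and additive error, trigram statistics suffice to approximate the best loss within a factor $\mathcal O(\log m)$, using $\mathcal O(m)$ states. Under Assumption 5.1, this order is optimal for polynomial-time learners.

Three gaps remain. The output has up to $4m/p$ states rather than $m$. The dependence of the factor on $p$ lies between $p^{-1}$ and $p^{-3}$. The sample size is cubic in the vocabulary, and we have not evaluated the algorithm on corpora.
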